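# View Limits of Learned Image and Sinogram Regularizers for Sparse-View CT of Finitely Dependent Random Images

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many views the dual-domain variational model behind the Learned Alternating Minimization Algorithm (LAMA) needs, and which of its two regularizers saves them. We consider band-limited parallel-beam data with about $\alpha N$ equispaced views of an image of diameter $N\to\infty$. The image is a stationary random combination of local patterns from a finite dictionary, with finitely dependent labels and independent, centered, bounded amplitudes of bounded density. One inequality in phase space decides recoverability at small noise, except in the case of equality. When it holds, a convolutional image regularizer of size independent of $N$ makes every image accurate whose objective value is at most slightly above that of the ground truth. When it is reversed, no method succeeds. In contrast, below the classical Crowther rate, no fixed convolutional sinogram regularizer alone separates the ground truth from a certain wrong image. The results concern the variational model. We do not prove that an algorithm reaches the required objective value.

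## 1 Introduction

Sparse-view CT lowers the radiation dose by acquiring fewer projections than classical sampling theory requires. For an image $N$ pixels across, the classical requirement is the Crowther rate [1], which is $\pi N/\sqrt2$ views in the setting below. With fewer views, high frequencies alias to other locations, in a way that Stefanov [2] has described precisely. Prior knowledge must then resolve the ambiguity. The basic question is how many views a given prior can replace.

Deep learning gives nearly exact reconstructions far below the Crowther rate in experiments [3]. Building on the learnable descent algorithm [4], Ding, Zhang, Wang, Ye and Chen [5] proposed LAMA, which minimizes an objective with convolutional regularizers in both the image and sinogram domains. Its theory [5,6] shows that certain accumulation points of the iterates are Clarke stationary. It does not say when the objective singles out the true image, or what each domain contributes.

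Compressed sensing does not answer these questions either. Sharp transitions in CT have been observed numerically [7]. Alberti et al. [8] proved that $s$-sparse images are stably recovered from about $s$ random views, up to logarithmic factors. This saves no views when $s$ is proportional to $N^2$. Other results treat point sources [9] or a few lattice directions [10]. Optimal measurement rates in terms of information dimension are known for random matrices [11,12], which lack the aliasing structure of equispaced views.

The present work gives a sampling theorem for deterministic equispaced views and a class of finitely dependent random images. The class includes sparse, piecewise constant and convolutionally sparse images. We show that a suitable image regularizer of the form used in [5] attains the limit of all methods, up to a boundary case. We also show that a sinogram regularizer alone cannot identify these images, in the sense of Definition 1, at any rate below Crowther's.

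The proof shows that aliasing and the image model are asymptotically free over the functions on phase space. It uses Stefanov's aliasing formula [2] and a counting argument in the manner of Anderson and Farrell [13]. Our intersection formula is related to a theorem of Belinschi, Bercovici and Liu [14, Thm. 3.5], whose invertibility hypothesis is unavailable here. We prove it by adapting a device that Linnell [15] used for free groups.

## 2 Learnable Variational Model

Let $\Omega$ be the centered open disc of diameter 1, and put $\Omega_N=\mathbb Z^2\cap N\Omega$, $n=|\Omega_N|$ and $\mathbb T=[-\frac12,\frac12]^2$. An image $x\in\mathbb R^{\Omega_N}$ stands for the band-limited function with Fourier transform $\hat x(\xi)=\sum_jx_je^{-2\pi ij\cdot\xi}$ on $\mathbb T$. Let $m/N\to\alpha\in(0,\infty)$, fix an integer $K\ge1$, and write $e_\theta=(\cos\theta,\sin\theta)$. By the Fourier slice theorem, the normalized sinogram is

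$$
(Ax)_{\theta,t}=\sqrt{\frac{\pi}{2m}}\int_{\rho e_\theta\in\mathbb T}\hat x(\rho e_\theta)e^{2\pi i\rho t}\,d\rho,
\qquad \theta\in\tfrac{\pi}{Km}\mathbb Z\cap[0,\pi),\quad t\in\tfrac12\mathbb Z\cap[-N,N].
\tag{1}
$$

The operator $P_0$ keeps every $K$-th view, starting from $\theta=0$, so $S=P_0A$ has $m$ views. The data are $s=Sx+w$, where $w$ has independent $\mathcal N(0,\sigma^2)$ entries and is independent of the image. For a fixed $\lambda>0$, the model of [5] is

$$
\Phi(u,z)=\tfrac12\|Au-z\|^2+\tfrac\lambda2\|P_0z-s\|^2+R(u)+Q(z),
\tag{2}
$$

where $R(u)=\sum_j\|g_j^R(u)\|$ and $Q(z)=\sum_j\|g_j^Q(z)\|$. Each feature map consists of finitely many convolutions without bias, separated by the smoothed ReLU of [4]. That is, $a(t)=(t+\delta_0)^2/(4\delta_0)$ for $|t|\le\delta_0$, and $a(t)=\max(t,0)$ otherwise. Inputs are extended by zero, and the sums run over the positions whose receptive field meets the array.

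The true image is the restriction to $\Omega_N$ of

$$
x=\sum_{j\in\Omega_N}c_j\,\psi_{\omega_j}(\cdot-j).
\tag{3}
$$

We assume the following throughout.

- **(A1)** The atoms $\psi_1,\dots,\psi_r$ are real and supported in $[-\ell,\ell]^2$. Some may vanish, but $\mathbb P(\psi_{\omega_0}\ne0)>0$.
- **(A2)** The labels $(\omega_j)_{j\in\mathbb Z^2}$ are stationary and finitely dependent: labels on two sets more than a fixed distance apart are independent.
- **(A3)** The amplitudes $c_j$ are i.i.d. and independent of the labels. They have mean zero and a bounded density supported in $[-1,1]$.

Sparse images arise from the atoms $0$ and a single pixel. Piecewise constant images on a finitely dependent mosaic with uniformly bounded cells arise when the label at the first pixel of each cell records the shape of that cell. Atoms may overlap and may be linearly dependent. We write $x^\infty$ for the stationary field obtained by summing (3) over $\mathbb Z^2$, and put $v=\mathbb E(x_0^\infty)^2$.

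## 3 A Sampling Condition in Phase Space

We compare unknowns with observations on every measurable subset of the phase space $X=\Omega\times\mathbb T$.

First we count unknowns. Let $V_\omega\subset\ell^2(\mathbb Z^2)$ be the closed complex span of the atoms $\psi_{\omega_j}(\cdot-j)$. For $F\subset\mathbb T$, let $\Pi_F$ be the orthogonal projection onto the elements of $V_\omega$ whose Fourier transform vanishes outside $F$. Put $\Pi=\Pi_{\mathbb T}$ and

$$
\kappa(F)=\mathbb E(\Pi_F)_{00},\qquad d=\kappa(\mathbb T).
$$

Thus $d$ is the number of degrees of freedom per pixel, and $\kappa(F)$ counts those that are invisible outside $F$.

Next we count observations. At frequency $\xi$, aliasing identifies positions that differ by a multiple of

$$
h(\xi)=\frac{\alpha}{\pi}\nabla\arg\xi=\frac{\alpha\,\xi^\perp}{\pi|\xi|^2}.
$$

Each alias class gives one observation. For $E\subset X$, let

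$$
\nu_E(p,\xi)=\#\{k\in\mathbb Z:(p-kh(\xi),\xi)\in E\},\qquad \nu=\nu_X.
$$

With $E_p=\{\xi:(p,\xi)\in E\}$, define

$$
\operatorname{dof}(E)=\int_\Omega\kappa(E_p)\,dp,\qquad
\operatorname{obs}(E)=\int_E\frac{dp\,d\xi}{\nu_E(p,\xi)}.
$$

The **Sampling Condition** is

$$
\operatorname{dof}(E)<\operatorname{obs}(E)\quad\text{for every }E\subset X\cap\{\nu\ge2\}\text{ with }|E|>0.
\tag{SC}
$$

The aliased set $X\cap\{\nu\ge2\}$ is null exactly when $\alpha\ge\alpha_C:=\pi/\sqrt2$. For white noise images we have $\kappa(F)=|F|$, and (SC) reduces to Crowther's condition $\alpha\ge\alpha_C$.

## 4 Network Architecture

The image regularizer measures the distance from each patch to a finite set of examples, in the spirit of patch priors [16]. Fix $\varepsilon\in(0,1)$ and a centered $L\times L$ square $B$. Call $t\in\mathbb R^B$ *typical* if $\|t\|^2\le(v+\varepsilon)L^2$ and $t$ is the restriction of a sum $\sum_jy_j\psi_{i_j}(\cdot-j)$ with two properties: $|y_j|\le1$, and the atoms with $j+[-\ell,\ell]^2\subset B$ span at most $(d+\varepsilon)L^2$ dimensions. We call these the *interior* atoms.

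Let $\mathcal T$ be a finite set of typical patches that is $\varepsilon$-dense among them in the maximum norm, and put

$$
f(u)=L^{-2}\min_{t\in\mathcal T}\|u-t\|_1,\qquad u\in\mathbb R^B.
\tag{4}
$$

A finite ReLU network computes $f$. The architecture of (2) simulates this network, for three reasons:

- The identity $a(t)-a(-t)=t$ lets $3\times3$ convolutions gather a patch into channels.
- The value $a(0)>0$ supplies biases.
- We have $|a(Mt)/M-\max(t,0)|\le\delta_0/(4M)$ for every $M>0$.

Hence there is a feature map $g^R$, independent of $N$, such that

$$
\big|\,\|g_j^R(u)\|-f(u|_{j+B})\,\big|\le\varepsilon\qquad\text{for all }u,j.
\tag{5}
$$

## 5 Recovery Analysis

An iterative method only returns approximate minimizers. We therefore ask that every pair that is about as good as the ground truth be accurate.

**Definition 1.** A class of regularizer pairs *identifies the images at rate $\alpha$* if the following holds for every $\eta>0$. There are a pair $(R,Q)$ in the class and numbers $\delta,\sigma_0>0$, all independent of $N$, such that for $\sigma\le\sigma_0$ and all large $N$, with probability at least $1-\eta$,

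$$
\Phi(u,z)\le\Phi(x,Ax)+\delta N^2\quad\Longrightarrow\quad\|u-x\|_1\le\eta N^2
\qquad\text{for all }(u,z).
\tag{6}
$$

In particular, all global minimizers are then accurate. The proofs of the following results are in the supplementary materials.

**Theorem 1.** *Consider the data (1), and assume (A1)–(A3).*

*(i) If (SC) holds, the image regularizers of Section 4, with $Q=0$, identify the images at rate $\alpha$.*

*(ii) If $\operatorname{dof}(E)>\operatorname{obs}(E)$ for some $E\subset X$, there is $c_*>0$ with the following property. For every $\sigma>0$ and all large $N$, every estimator $\tilde x(s,\omega)$ satisfies*

$$
\mathbb P\big(\|\tilde x-x\|_1\ge c_*N^2\big)\ge c_*.
$$

The estimator in (ii) may know all labels. The only case not covered is that $\operatorname{dof}\le\operatorname{obs}$ on all sets, with equality on some aliased set of positive measure. Outside this case, $Q$ is not needed at any rate at which recovery is possible.

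For the second result, let $J_N$ be the spectral projection of $S^*S$ for $(1,\infty)$, and put $x'=(2J_N-1)x$.

**Theorem 2.** *Consider the data (1), assume (A1)–(A3), and let $\alpha<\alpha_C$. There is $c_*>0$ such that $\mathbb P(\|x'-x\|_1\ge c_*N^2)\ge c_*$ for all large $N$. For every fixed sinogram network, however,*

$$
N^{-1}\|Sx'-Sx\|\to0,\qquad N^{-2}\big(Q(Ax')-Q(Ax)\big)\to0
$$

*in probability. Hence the pairs with $R=0$ do not identify the images at rate $\alpha$.*

Theorem 2 concerns the criterion (6). It does not locate the exact minimizers when $R=0$.

Along the iterations of LAMA, the smoothed objective plus its smoothing error bound is a nonincreasing upper bound for $\Phi$ [6, Eq. (29)]. Once this bound reaches the level in (6), Theorem 1(i) applies to all later iterates. We do not claim that it always reaches that level.

## 6 Examples and View Counts

**Corollary 1.** *Under the same assumptions, the following hold.*

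*(a) Let $\varphi\neq0$ be a finitely supported filter, and put $q=\mathbb P((\varphi*x^\infty)_0\ne0)$. If $k$ is a positive integer with $kq<1$, then (SC) holds for all $\alpha\ge\alpha_C/k$.*

*(b) Theorem 1(ii) applies whenever $\alpha<\pi^2d/(16\log(1+\sqrt2))$, and in particular when $\alpha\le0.69\,d$.*

*(c) If the pixels are independent and nonzero with probability $d$, and $d$ is small enough, then (SC) holds for all $\alpha\ge0.9\,d$.*

For example, suppose that fewer than one pixel in sixteen differs from its right neighbor. By (a), an image regularizer then permits sixteen-fold undersampling of the Crowther rate. By Theorem 2, a sinogram regularizer alone permits none. Table 1 summarizes case (c).

**Table 1.** Asymptotic view counts for independent sparse pixels of small density $d$.

| Method | Number of views |
|---|---|
| Model (2) with $R=0$ | at least $2.22\,N$ are needed for (6) |
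| Model (2) with $Q=0$ | $0.9\,dN$ suffice |
| Any method | more than $0.69\,dN$ are needed |

## 7 Conclusion

For the random images (3), a comparison of unknowns and alias classes in phase space decides whether equispaced parallel-beam views suffice, up to the case of equality. The image regularizer of LAMA attains this limit. Its sinogram regularizer alone cannot identify the images below the Crowther rate. These statements are asymptotic and give no bounds on network size. They leave room for dual-domain gains at a fixed noise level or network size, and for images with long-range structure.

## References

1. R. A. Crowther, D. J. DeRosier, A. Klug. The reconstruction of a three-dimensional structure from projections and its application to electron microscopy. *Proc. R. Soc. Lond. A* 317, 1970.
2. P. Stefanov. The Radon transform with finitely many angles. arXiv:2208.05936.
3. M. Genzel, I. Gühring, J. Macdonald, M. März. Near-exact recovery for tomographic inverse problems via deep learning. arXiv:2206.07050.
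4. Y. Chen, H. Liu, X. Ye, Q. Zhang. Learnable descent algorithm for nonsmooth nonconvex image reconstruction. *SIAM J. Imaging Sci.* 14, 2021.
5. C. Ding, Q. Zhang, G. Wang, X. Ye, Y. Chen. Learned alternating minimization algorithm for dual-domain sparse-view CT reconstruction. arXiv:2306.02644.
6. C. Ding, Q. Zhang, G. Wang, X. Ye, Y. Chen. LAMA-Net: A convergent network architecture for dual-domain reconstruction. arXiv:2507.22316.
7. J. S. Jørgensen, E. Y. Sidky. How little data is enough? Phase-diagram analysis of sparsity-regularized X-ray CT. arXiv:1412.6833.
8. G. S. Alberti, A. Felisi, M. Santacesaria, S. I. Trapasso. Compressed sensing for inverse problems and the sample complexity of the sparse Radon transform. arXiv:2302.03577.
9. C. Dossal, V. Duval, C. Poon. Sampling the Fourier transform along radial lines. arXiv:1612.06752.
10. S. Petra, C. Schnörr. Average case recovery analysis of tomographic compressive sensing. *Linear Algebra Appl.* 441, 2014.
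11. Y. Wu, S. Verdú. Optimal phase transitions in compressed sensing. *IEEE Trans. Inf. Theory* 58, 2012.
12. S. Jalali, H. V. Poor. Universal compressed sensing for almost lossless recovery. *IEEE Trans. Inf. Theory* 63, 2017.
13. G. W. Anderson, B. Farrell. Asymptotically liberating sequences of random unitary matrices. *Adv. Math.* 255, 2014.
14. S. T. Belinschi, H. Bercovici, W. Liu. The atoms of operator-valued free convolutions. arXiv:1903.09002.
15. P. A. Linnell. Division rings and group von Neumann algebras. *Forum Math.* 5, 1993.
16. D. Zoran, Y. Weiss. From learning models of natural image patches to whole image restoration. *ICCV*, 2011.
17. N. P. Brown, N. Ozawa. *C\*-Algebras and Finite-Dimensional Approximations*. AMS, 2008.
18. E. M. Stein. *Harmonic Analysis*. Princeton University Press, 1993.
19. M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS* 81, 1995.

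## Supplementary Materials

We first set up the limit $N\to\infty$ and prove five lemmas. The letter $C$ denotes constants independent of $N$.

**The limit algebra.** Limits in $N$ are taken along a free ultrafilter. The ultrafilter can be chosen to contain any given infinite set, so our conclusions hold for all large $N$.

Let $\mathcal M$ consist of the uniformly norm-bounded sequences $H=(H_N)$ of random $n\times n$ matrices, modulo those with $\mathbb E\|H_N\|_{HS}^2=o(N^2)$. This tracial ultraproduct is a von Neumann algebra [17, App. A], with faithful normal trace

$$
\tau(H)=\lim N^{-2}\,\mathbb E\operatorname{tr}H_N.
$$

Write $\|H\|_2^2=\tau(H^*H)$. We use the standard facts that traces of kernel and range projections obey the usual rank identities, and that projections satisfy

$$
\tau(P\wedge P')+\tau(P\vee P')=\tau(P)+\tau(P').
\tag{7}
$$

If $H_N\ge0$, the sequence $1_{[0,t]}(H_N)$ represents $1_{[0,t]}(H)$ when $t$ is not an eigenvalue of $H$. For suitable $t_N\to0$, the sequence $1_{[0,t_N]}(H_N)$ represents $\ker H$. For a subalgebra $\mathcal B$, the trace-preserving conditional expectation $\mathsf E_{\mathcal B}$ is the orthogonal projection for $\|\cdot\|_2$.

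Let $1_N$ be the indicator of $\Omega_N$. For operators $Y$ on $\ell^2(\mathbb Z^2)$, let $[Y]$ be the class of $1_NY1_N$. Write $b(D)$ for a Fourier multiplier. We have $\|b(D)1_N\|_{HS}^2=n\|b\|_{L^2}^2$. Approximation by trigonometric polynomials therefore shows that, for fixed bounded $b$,

$$
\|b(D)1_N-1_Nb(D)\|_{HS}=o(N).
\tag{8}
$$

A *monomial* is a lattice shift multiplied by the diagonal $\chi(j/N)\phi(\omega_{j+\cdot})$, where $\chi\in C(\overline\Omega)$ and $\phi$ depends on finitely many labels. It is *centered* if $\mathbb E\phi=0$. Let $\mathcal R$ be the von Neumann algebra of random operators on $\ell^2(\mathbb Z^2)$ generated by the shifts and the diagonals $\phi(\omega_{j+\cdot})$. Its trace is $\tau_0(Y)=\mathbb EY_{00}$.

Boundary effects involve only $O(N)$ pixels, and $\chi(j/N)$ asymptotically commutes with shifts. Hence the monomials generate a trace-preserving copy

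$$
\mathcal N=L^\infty(\Omega)\,\overline\otimes\,\mathcal R\subset\mathcal M.
$$

By $L^2$ approximation, $[Y]=1\otimes Y$ for all $Y\in\mathcal R$. The monomials with $\phi=1$ generate $\mathcal P=L^\infty(X)$, on which $\tau$ is the Lebesgue integral. The centered monomials span a $\|\cdot\|_2$-dense subspace of $\mathcal N^\circ=\mathcal N\cap\ker\mathsf E_{\mathcal P}$.

Write (3) as $x=\Psi_Nc$. The range projection of $\Psi\in\mathcal N$ is $V=[\Pi]$. Computing fiberwise over $\Omega$ gives

$$
\tau(V)=d|\Omega|,\qquad \tau(V\wedge1_E)=\operatorname{dof}(E).
\tag{9}
$$

For a finite set $B$, the projection onto the span of the atoms of $\omega$ supported in $B$ is dominated by $\Pi$. Therefore

$$
\dim\operatorname{span}\{\text{atoms of }\omega\text{ supported in }B\}\le\sum_{j\in B}\Pi_{jj}.
\tag{10}
$$

By the mean ergodic theorem, the averages of $\Pi_{jj}$ and $(x_j^\infty)^2$ over growing squares or discs converge in $L^1$ to $d$ and $v$.

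Finally, let $U$ be the multiplier $e^{2im\arg\xi}$ and put $T_k=[U^k]$. Call $b$ a *test multiplier* if it is smooth and compactly supported in the interior of $\mathbb T\setminus\{0\}$. For such $b$ and fixed $k\ne0$,

$$
\sup_{j,j'}|(b(D)U^k)_{jj'}|\le C/N.
\tag{11}
$$

Indeed, a smooth compactly supported density on a surface in $\mathbb R^3$ with nonzero Gaussian curvature has Fourier transform $O(|\zeta|^{-1})$ [18, Ch. VIII, §3]. Apply this to local graphs of $\arg\xi$, whose Hessian determinant is $-|\xi|^{-4}$.

**Lemma 1.** *Only finitely many $T_k$ are nonzero, and $\sum_k\mathcal PT_k$ is a $*$-algebra. The element $J=\nu^{-1}\sum_kT_k$ is a projection that commutes with $\nu$ and with functions of $\xi$. For every $E\subset X$,*

$$
\tau(J^\perp\wedge1_E)=|E|-\operatorname{obs}(E).
\tag{12}
$$

**Proof.** Let $\gamma_l(p,\xi)=(p-lh(\xi),\xi)$. Functions on $\mathbb R^2\times\mathbb T$ are restricted to $X$ when viewed in $\mathcal P$.

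For $\chi(p)=e^{2\pi i\zeta\cdot p}$, multiplication by $\chi(\cdot/N)$ shifts frequencies by $\zeta/N$. Thus $\chi(\cdot/N)U^l=U^l\beta_N(D)\chi(\cdot/N)$, where $|\beta_N|=1$ and $\beta_N\to e^{-2\pi il\zeta\cdot h}$ almost everywhere. By (8),

$$
[U^k\chi(\cdot/N)U^l]=T_{k+l}\,(\chi\circ\gamma_l).
\tag{13}
$$

Also by (8), $T_l$ commutes with functions of $\xi$. Taking $k=0$ in (13) and applying the monotone class theorem gives

$$
\phi\,T_l=T_l\,(\phi\circ\gamma_l)\qquad\text{for bounded Borel }\phi\text{ on }\mathbb R^2\times\mathbb T.
\tag{14}
$$

Since $|h|\ge\alpha/\alpha_C$, the choice $\phi=1_X$ shows that $T_l=0$ for large $|l|$.

We extend (13) to $\chi=1_\Omega$. Define finite measures $\mu_N$ on $\mathbb R^2$ by

$$
\int|\chi|^2d\mu_N=N^{-2}\|\chi(\cdot/N)U^l1_N\|_{HS}^2.
$$

By (13) with $k=-l$ and Lévy's continuity theorem, $\mu_N$ converges weakly to the image $\mu$ of Lebesgue measure on $X$ under $p-lh(\xi)$. This measure is absolutely continuous, so $\mu(\partial\Omega)=0$. Approximating $1_\Omega$ in $L^2(\mu)$ by finite sums of exponentials now gives

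$$
T_kT_l=T_{k+l}\,(1_X\circ\gamma_l).
$$

Together with (14) and $T_k^*=T_{-k}$, this proves the algebra claim.

Put $T=\sum_kT_k$. The same identities give $T1_ET=T\nu_E$, and show that $\nu_E$ commutes with $T$. Hence $J_E=\nu_E^{-1}1_ET1_E$ is a projection, and $J=J_X$. By (11) and approximation, $\tau(\phi T_k)=0$ for $k\ne0$, so $\tau(J_E)=\operatorname{obs}(E)$. Finally, $1_EJ1_E=(\nu_E/\nu)J_E$. Thus $J^\perp\wedge1_E=1_E-J_E$. ∎

**Lemma 2.** *The projections $J_N$ represent $J$. If $H\in\mathcal M$ and $JH=0$, then $\mathbb E\|SH_N\|_{HS}^2=o(N^2)$. Moreover, $\|A\|_{HS}=O(N)$ and $\|A\|=o(N)$. The quantity $\lim N^{-2}\mathbb E\|AH_N\|_{HS}^2$ tends to zero as $\|H\|_2\to0$ with $\|H\|$ bounded.*

**Proof.** Evaluating (1) gives

$$
|A_{(\theta,t),j}|\le\frac{CN^{-1/2}}{1+|t-j\cdot e_\theta|}.
\tag{15}
$$

For $b\ge0$ supported in $\mathbb T$, define a positive matrix $B_b$ by

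$$
\langle B_bu,u\rangle=\frac\pi m\sum_{l=0}^{m-1}\int b(\rho e_{\pi l/m})\,|\rho|\,|\hat u(\rho e_{\pi l/m})|^2d\rho.
$$

If $t$ ranged over all of $\frac12\mathbb Z$, Parseval's identity would give $S^*S=B_{1/|\xi|}$. By (15), the omitted rows have total squared norm $O(N)$. For a test multiplier $0\le b\le1/|\xi|$, the matrix $B_{1/|\xi|}-B_b$ is positive, and its diagonal entries are Riemann sums in $\theta$. So, in trace norm,

$$
\limsup N^{-2}\|S^*S-B_b\|_{\rm tr}\le|\Omega|\int_{\mathbb T}(|\xi|^{-1}-b)\,d\xi.
\tag{16}
$$

The right side can be made arbitrarily small.

Poisson summation in $\theta$, as in [2], gives $B_b=\sum_k1_Nb(D)U^k1_N$. The entries of the $k$-th term have phase $2km\theta+2\pi\rho(j-j')\cdot e_\theta$, where $|j-j'|\le N$. For $|k|$ above a fixed $k_0$, three integrations by parts in $\theta$ bound these entries by $C(|k|N)^{-3}$. These terms have total operator norm $O(1/N)$. Thus $B_b$ is uniformly bounded and represents $b\nu J$.

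By (16) and the resolvent identity, $(1+S^*S)^{-1}$ represents $J^\perp+(1+\nu/|\xi|)^{-1}J$. Since $\nu/|\xi|\ge\sqrt2$, the point $1/2$ lies in a spectral gap separating the two summands. Hence $J_N$ represents $J$.

The remaining claims follow by replacing $S^*S$ with $B_b$, at the cost given by (16). For $A$, apply the same argument with $Km$ views. ∎

Let $\mathcal A$ be the weak closure of $\sum_k\mathcal PT_k$, and put $\mathcal A^\circ=\mathcal A\cap\ker\mathsf E_{\mathcal P}$. Let $\mathcal W$ be the $\|\cdot\|_2$-closed span of the words

$$
X_0Y_1X_1\cdots Y_kX_k,\qquad k\ge1,
$$

where $Y_i\in\mathcal A^\circ$, $X_0,X_k\in\mathcal N$, and $X_1,\dots,X_{k-1}\in\mathcal N^\circ$.

**Lemma 3.** *If $H\in\mathcal W$ and $\Lambda\in\mathcal M$ is represented by arbitrary random diagonal matrices, then $\tau(\Lambda H)=0$.*

**Proof.** Approximate one letter at a time in $\|\cdot\|_2$, and absorb functions of $p$ into neighboring letters. It then suffices to treat words in which the $X_i$ are monomials, the inner ones are centered, and each $Y_i$ has the form in (11).

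An entry $(H_N)_{jj}$ is a sum over $k-1$ lattice indices, with deterministic coefficients of size $O(N^{-k})$. Each index carries a bounded centered local function of the labels. Expand $\mathbb E|(H_N)_{jj}|^2$ as a sum over $2k-2$ indices. By finite dependence, a term vanishes unless each index lies within a fixed distance of $j$ or of another index. There are thus at most $k-1$ freely placed clusters, and $O(N^{2k-2})$ nonzero terms. Hence $\mathbb E|(H_N)_{jj}|^2\le CN^{-2}$ uniformly in $j$, which proves the claim. ∎

In particular, every alternating product of elements of $\mathcal N^\circ$ and $\mathcal A^\circ$ has trace zero. Also, $\mathcal W$ is an $\mathcal N$-bimodule orthogonal to $\mathcal N$. The algebra generated by $\mathcal N$ and $\mathcal A$ therefore has the $L^2$ space

$$
\mathcal H=L^2(\mathcal N)\oplus\mathcal W.
\tag{17}
$$

**Lemma 4.** *We have*

$$
\tau(V\wedge J^\perp)=\max_{E\subset X}\big(\operatorname{dof}(E)-\operatorname{obs}(E)\big).
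\tag{18}
$$

*Put $\Gamma=V^\perp\wedge J$. If (SC) holds, then $V\wedge J^\perp=0$ and $\ker\mathsf E_{\mathcal N}(\Gamma)=V$.*

**Proof.** The projections $V\wedge1_E$ and $J^\perp\wedge1_E$ both lie below $1_E$. So (7), (9) and (12) give the inequality $\ge$ in (18).

Let $E_0=\{\mathsf E_{\mathcal P}(\Gamma)=0\}$, so that $\Gamma1_{E_0}=0$. We claim that, for projections $P\in\mathcal N$ and $P'\in\mathcal A$,

$$
P^\perp\wedge P'^\perp=\Gamma\quad\Longrightarrow\quad P\wedge P'\le1_{E_0}.
\tag{19}
$$

In $\mathcal H$, let $Z_{\mathcal N}$ project onto the closed span of the alternating products whose last letter lies in $\mathcal N^\circ$. Define $Z_{\mathcal A}$ in the same way. If $H$ and $H'$ end in different types of letter, then $HH'^*$ is alternating and has trace zero. Hence we have the orthogonal decomposition

$$
1=\mathsf E_{\mathcal P}+Z_{\mathcal N}+Z_{\mathcal A}.
$$

Left multiplication by $\mathcal N$ preserves the range of $Z_{\mathcal A}$, so it commutes with $Z_{\mathcal A}$. Likewise, left multiplication by $\mathcal A$ commutes with $Z_{\mathcal N}$. From $P\Gamma=P'\Gamma=0$ we obtain $PZ_{\mathcal A}(\Gamma)=0$ and $P'Z_{\mathcal N}(\Gamma)=0$. Therefore $(P\wedge P')\mathsf E_{\mathcal P}(\Gamma)=0$, which proves (19).

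Apply (19) to $P=V\vee1_{E_0}$ and $P'=J^\perp\vee1_{E_0}$. Their meet is $1_{E_0}$, and their join is $V\vee J^\perp$. Their traces are

$$
\tau(P)=\tau(V)+|E_0|-\operatorname{dof}(E_0),\qquad \tau(P')=\tau(J^\perp)+\operatorname{obs}(E_0).
$$

By (7), $\tau(V\wedge J^\perp)=\operatorname{dof}(E_0)-\operatorname{obs}(E_0)$. This proves (18).

Now assume (SC). Removing $E_0\cap\{\nu=1\}$ from $E_0$ lowers $\operatorname{obs}$ by the measure removed. By (7) and (9), it lowers $\operatorname{dof}$ by at most that amount. The remaining set thus has $\operatorname{dof}\ge\operatorname{obs}$, so it is null by (SC). Hence $\operatorname{obs}(E_0)=|E_0|$, and $J^\perp\wedge1_{E_0}=0$ by (12).

Let $Z=\ker\mathsf E_{\mathcal N}(\Gamma)$, the largest projection in $\mathcal N$ with $\Gamma Z=0$. Then $Z\ge V$ and $Z^\perp\wedge J=\Gamma$. By (19), $Z\wedge J^\perp\le1_{E_0}\wedge J^\perp=0$. In particular $V\wedge J^\perp=0$, and (7) gives

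$$
\tau(Z)=\tau(\Gamma^\perp)-\tau(J^\perp)=\tau(V).
$$

Thus $Z=V$. ∎

The next lemma deals with the unknown labels. Let $W_i$ be convolution with $\psi_i$, compressed to $\Omega_N$, and put $W=(W_1,\dots,W_r)$. Call an image $u$ *$\delta$-plausible* if some $y\in[-1,1]^{rn}$ satisfies

$$
\operatorname{rank}(W\Lambda)\le(d+\delta)n,\qquad \|Wy\|^2\le(v+\delta)n,\qquad \|u-Wy\|_1\le\delta n.
$$

Here $\Lambda=\operatorname{diag}(\Lambda_1,\dots,\Lambda_r)$ is the coordinate projection onto the support of $y$. We identify coordinate projections with their index sets.

**Lemma 5.** *Assume (SC). For every $\eta>0$ there is $\delta>0$ such that, for all large $N$ and with probability at least $1-\eta$, every $\delta$-plausible $u$ with $\|S(u-x)\|^2\le\delta n$ satisfies $\|u-x\|_1\le\eta n$.*

**Proof.** Otherwise there are infinitely many $N$, and numbers $\delta_N\to0$, for which a violating pair $(u,y)$ exists with probability greater than $\eta$. Take an ultrafilter containing these $N$. Select a violating pair whenever one exists. This can be done measurably, because the conditions are semialgebraic once the finitely many relevant labels are fixed. In the other cases, take $u=x$ with its true coefficients.

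By (10) and the ergodic theorem,

$$
\mathbb E\operatorname{rank}(W\Lambda)\le dn+o(N^2),\qquad
\|Wy\|^2\le\|x\|^2+o(N^2)\ \text{ in probability}.
\tag{20}
$$

Put $e=Wy-x$. We will show that $\|e\|=o(N)$ in probability, which is a contradiction.

Let $I=\{j:|u_j-(Wy)_j|>1\}$. Then $|I|\le\delta_Nn$, and the part of $u-Wy$ outside $I$ has squared norm at most $\delta_Nn$. Let $P_N$ project onto $J_N\mathbb R^I$. Since $\|J_N(u-x)\|\le\|S(u-x)\|$,

$$
\|P_N^\perp J_Ne\|\le2\sqrt{\delta_Nn}.
\tag{21}
$$

*Step 1: $\Gamma W_i\Lambda_i=0$.* Let $Y_N$ project onto $\operatorname{ran}(J_NW\Lambda)+J_N\mathbb R^I$, and put $H_N=Y_N^\perp J_N\Psi_N$. By (21), $\|H_Nc\|\le2\sqrt{\delta_Nn}$. Given $\omega$, the matrix $H_N$ belongs to a fixed list of at most $2^{(r+1)n}$ uniformly bounded matrices.

Fix $\epsilon>0$. A listed matrix $M$ with $\|M\|_{HS}^2\ge\epsilon N^2$ has at least $\epsilon'N^2$ singular values above $\epsilon'$, for some $\epsilon'>0$ independent of $N$. The density of $c$ is at most $C^n$ times the standard Gaussian density. The volume formula for balls therefore gives

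$$
\mathbb P\big(\|Mc\|\le2\sqrt{\delta_Nn}\ \big|\ \omega\big)\le C^n\big(C_\epsilon\sqrt{\delta_N}\big)^{\epsilon'N^2}.
$$

A union bound shows that $\|H_N\|_{HS}=o(N)$ in probability. So $Y^\perp J\Psi=0$ in $\mathcal M$.

Thus $\ker(Y^\perp J)\ge V\vee J^\perp$. By (20), the left side has trace at most $\tau(Y)+\tau(J^\perp)\le\tau(V)+\tau(J^\perp)$. By Lemma 4, this is the trace of the right side. Hence $\ker(Y^\perp J)=\Gamma^\perp$. Since $Y^\perp JW_i\Lambda_i=0$ by construction, we get $\Gamma W_i\Lambda_i=0$.

*Step 2: almost all selected atoms lie in $V_\omega$.* By (17), the element $W_i^*(\Gamma-\mathsf E_{\mathcal N}\Gamma)W_i$ lies in $\mathcal W$. Lemma 3 and Step 1 give

$$
\tau\big(\Lambda_iW_i^*\mathsf E_{\mathcal N}(\Gamma)W_i\big)=\tau(\Lambda_iW_i^*\Gamma W_i)=0.
$$

By Lemma 4, $V^\perp W_i\Lambda_i=0$. Equivalently, the stationary variables $\Delta_{i,j}=\|\Pi^\perp\psi_i(\cdot-j)\|^2$ satisfy

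$$
\mathbb E\sum_{(i,j)\in\Lambda}\Delta_{i,j}=o(N^2).
$$

Let $\Lambda^0=\{(i,j):\Delta_{i,j}=0\}$. This set depends only on $\omega$ and contains the true atoms. For every $t>0$,

$$
\mathbb E|\Lambda\setminus\Lambda^0|\le t^{-1}o(N^2)+n\sum_i\mathbb P(0<\Delta_{i,0}<t).
$$

Letting $t\to0$ gives $\mathbb E|\Lambda\setminus\Lambda^0|=o(N^2)$.

*Step 3: $\langle x,e\rangle=o(N^2)$.* Let $\bar W$ be $W$ with the columns outside $\Lambda\cup\Lambda^0$ set to zero. Then $e=\bar W\bar y$ with $\|\bar y\|\le CN$. Put $M_N=P_N^\perp J_N\bar W$ and, for $t>0$,

$$
\Theta_t=t(t+M_N^*M_N)^{-1}.
$$

View these as matrices over $\mathcal M$. Since $\operatorname{rank}P_N=o(N^2)$, we have $M=J\bar W$. Since $V^\perp\bar W=0$ and $V\wedge J^\perp=0$, we have $\ker M=\ker\bar W$. Therefore

$$
\|\bar W\Theta_t\|_2\to0\qquad(t\to0).
\tag{22}
$$

By (21), $\|(1-\Theta_t)\bar y\|\le\|M_N\bar y\|/(2\sqrt t)=o(N)$. Hence, for fixed $t$,

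$$
|\langle x,e\rangle|\le CN\,\|\Theta_t\bar W^*\Psi_Nc\|+o(N^2).
$$

Talagrand's inequality [19] states that a convex 1-Lipschitz function of independent variables in $[-1,1]$ deviates from its median by $\rho$ or more with probability at most $4e^{-\rho^2/16}$. For a fixed matrix $G$, it yields

$$
\mathbb P\big(\|Gc\|>2\|G\|_{HS}+\rho\big)\le4e^{-\rho^2/(16\|G\|^2)}.
$$

Given $\omega$, the bounded matrix $\Theta_t\bar W^*\Psi_N$ is determined by $I$ and $\Lambda\setminus\Lambda^0$. With probability tending to one, both sets have size $o(N^2)$, which leaves $e^{o(N^2)}$ choices. A union bound gives, in probability,

$$
|\langle x,e\rangle|\le CN\,\|\bar W\Theta_t\|_{HS}+o(N^2).
$$

By (22), $\langle x,e\rangle=o(N^2)$ in probability. Finally, (20) gives

$$
\|e\|^2=\|Wy\|^2-\|x\|^2-2\langle x,e\rangle\le o(N^2).\qquad∎
$$

**Proof of Theorem 1(i).** Here $C$ is also independent of $\varepsilon$ and $L$. By (10) and the ergodic theorem, we can choose $L\ge1/\varepsilon$ so that $x^\infty|_B$ is typical with probability at least $1-\varepsilon$. All pixel values of $x$ and of typical patches are bounded by $C$. Only $O(LN)$ windows lie near the boundary of $\Omega_N$. So (4) and (5) give $\mathbb ER(x)\le C\varepsilon n$ for large $N$.

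Take $\sigma_0^2=\delta=\varepsilon$. Then $\mathbb E\Phi(x,Ax)\le C\varepsilon n$. By Markov's inequality, with probability at least $1-\eta/2$, the level in (6) is at most $\varepsilon'n$, where $\varepsilon'=C\varepsilon/\eta$.

Let $(u,z)$ lie below this level. Then $R(u)\le\varepsilon'n$, and

$$
\|S(u-x)\|\le\|Au-z\|+\|P_0z-s\|+\|w\|\le C\sqrt{\varepsilon'n}.
$$

Average over the $L^2$ tilings of $\mathbb Z^2$ by a lattice of translates of $B$. By (5), some tiling admits typical patches whose total $\ell^1$ distance from $u$ is at most $(\varepsilon'+2\varepsilon)n$.

Let $y$ collect the coefficients of the interior atoms of the tiles contained in $\Omega_N$. These atoms span at most $(d+\varepsilon)n$ dimensions. The image $Wy$ agrees with the chosen patches except on $Cn/L+O(LN)$ pixels, where both are bounded. Hence $u$ is $C(\varepsilon+\varepsilon')$-plausible for large $N$. For small $\varepsilon$, Lemma 5 with $\eta/2$ in place of $\eta$ completes the proof. ∎

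**Proof of Theorem 1(ii).** Put $\Delta=\operatorname{dof}(E)-\operatorname{obs}(E)>0$. By (18),

$$
\tau(\ker J\Psi)\ge\tau(\ker\Psi)+\Delta.
$$

Choose $\beta>0$ such that $\beta^2$ is not an eigenvalue of $\Psi^*\Psi$ and $\tau(1_{(0,\beta^2]}(\Psi^*\Psi))\le\Delta/2$. Put $P_N=1_{(\beta^2,\infty)}(\Psi_N^*\Psi_N)$. By (7), the projection $\Theta=P\wedge\ker J\Psi$ has trace at least $\Delta/2$. For suitable $t_N\to0$, it is represented by

$$
\Theta_N=1_{[0,t_N]}\big(P_N\Psi_N^*J_N\Psi_NP_N+P_N^\perp\big).
$$

These real projections depend only on $\omega$, and $\|\Psi_Ny\|\ge\beta\|y\|$ on their ranges. By Lemma 2, $\mathbb E\|S\Psi_N\Theta_N\|_{HS}^2=o(N^2)$. Hence, for large $N$ and with probability bounded below in terms of $\Delta$ alone,

$$
k:=\operatorname{rank}\Theta_N\ge\Delta N^2/4,\qquad \|S\Psi_N\Theta_N\|_{HS}^2\le2\sigma^2N^2.
$$

Fix such an $\omega$, and also reveal $\Theta_N^\perp c$ to the estimator. Write $\mathsf h$ for differential entropy. The amplitudes have bounded density and variance at most 1, so

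$$
\mathsf h(\Theta_Nc\mid\Theta_N^\perp c)=\mathsf h(c)-\mathsf h(\Theta_N^\perp c)\ge-Cn.
$$

The Gaussian channel bound gives

$$
I(\Theta_Nc;s\mid\Theta_N^\perp c)\le\frac{\|S\Psi_N\Theta_N\|_{HS}^2}{2\sigma^2}\le N^2.
$$

Gaussians maximize entropy at a given second moment. Every estimate of $\Theta_Nc$ therefore has mean square error at least

$$
\frac{k}{2\pi e}\exp\Big(-\frac{2(Cn+N^2)}k\Big)\ge c_1N^2,
$$

where $c_1>0$ does not depend on $\sigma$.

Given $\tilde x$, fit $\tilde x-\Psi_N\Theta_N^\perp c$ by least squares on $\Psi_N\operatorname{ran}\Theta_N$. This estimates $\Theta_Nc$ with error at most $\|\tilde x-x\|/\beta$. Thus $\mathbb E\|\tilde x-x\|^2\ge c_2N^2$, with $c_2>0$ independent of $\sigma$.

Apply this bound after clipping $\tilde x$ to a fixed interval containing all possible pixel values. Clipping increases no pixel error and makes all errors bounded. The stated $\ell^1$ bound follows. ∎

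**Proof of Theorem 2.** The covariance $\Sigma_N=\mathbb E\,xx^\top$ represents the multiplier

$$
\varrho(\xi)=\mathbb Ec_0^2\cdot\mathbb E|\hat\psi_{\omega_0}(\xi)|^2.
$$

This is a nonzero trigonometric polynomial, so it is positive almost everywhere. Since $\alpha<\alpha_C$,

$$
N^{-2}\,\mathbb E\|J_N^\perp x\|^2\to\int_X\varrho\,(1-\nu^{-1})>0.
$$

Also $2\|J_N^\perp x\|^2=\langle x-x',x\rangle\le C\|x-x'\|_1$, and $\|J_N^\perp x\|^2\le CN^2$. This proves the first claim. Lemma 2 gives $\mathbb E\|S(x-x')\|^2=o(N^2)$.

Put $O_N=2J_N-1$, and let $\zeta$ be a standard Gaussian vector. We claim that, both for $G_N=1$ and for $G_N=O_N$,

$$
Q(AG_Nx)=\mathbb E\,Q(AG_N\Sigma_N^{1/2}\zeta)+o(N^2)\quad\text{in probability}.
\tag{23}
$$

The regularizer $Q$ is a sum of $O(N^2)$ uniformly Lipschitz functions of windows of bounded size. In particular,

$$
|Q(z)-Q(z')|\le CN\|z-z'\|.
\tag{24}
$$

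First suppose that $G_N$ is real, deterministic and uniformly bounded, and that all entries of $AG_N$ are $O(N^{-1/2})$. By (15), this includes $G_N=1$, and the rows of $AG_N$ have bounded norm.

Given $\omega$, any fixed number of entries of $AG_Nx$ form a sum of independent centered vectors of size $O(N^{-1/2})$, with bounded total variance. By finite dependence, each entry of their conditional covariance has variance $O(1/N)$. By Lindeberg's theorem, these entries of $AG_Nx$ are asymptotically jointly Gaussian, uniformly in their positions. Their fourth moments are bounded. So the expectations of the two sides of (23) agree up to $o(N^2)$.

Moreover, Lemma 2 gives

$$
\|AG_N\Sigma_NG_N^*A^*\|_{HS}\le C\|A\|\,\|A\|_{HS}=o(N^2).
$$

Thus all but $o(N^4)$ pairs of windows are asymptotically uncorrelated. By joint Gaussianity, they are asymptotically independent. Hence $\operatorname{Var}Q(AG_Nx)=o(N^4)$, and (23) holds in this case.

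Now consider $O=2J-1$, a finite sum $\sum_k\phi_kT_k$ with $\phi_k\in L^\infty(X)$. Approximate each $\phi_k$, boundedly and in $L^2$, by finite sums of products $\chi(p)b(\xi)$, with $\chi\in C_c^\infty(\Omega)$ and $b$ a test multiplier.

Every column of $\chi(\cdot/N)b(D)U^k$ is supported in $\Omega_N$, and its Fourier transform is bounded by $\|\hat\chi\|_{L^1}\|b\|_\infty$. By (1), its sinogram has entries $O(N^{-1/2})$. Take real parts and apply Lemma 2. For each $\epsilon>0$, this gives a sequence $G_N$ of the type just treated with

$$
\|A(O_N-G_N)\|_{HS}\le\epsilon N.
$$

By (24), replacing $G_N$ with $O_N$ changes each side of (23) by at most $C\epsilon N^2$ in expectation, with $C$ independent of $\epsilon$. This proves (23) for $O_N$.

Finally, $O_N$ is orthogonal, so $O_N\Sigma_N^{1/2}\zeta$ has the same law as $O_N\Sigma_N^{1/2}O_N\zeta$. Since $J$ commutes with $\varrho$, the sequence $O_N\Sigma_N^{1/2}O_N-\Sigma_N^{1/2}$ vanishes in $\mathcal M$. By Lemma 2 and (24), the two Gaussian expectations in (23) differ by $o(N^2)$. Hence $Q(Ax')-Q(Ax)=o(N^2)$ in probability.

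When $R=0$, it follows that $\Phi(x',Ax')-\Phi(x,Ax)=o(N^2)$ in probability. So (6) fails for $\eta<c_*$. ∎

**Proof of Corollary 1.** (a) Let $\Xi$ be the set of pixels at which some atom of $\omega$ has a nonzero response to $\varphi$. Since the amplitudes have a density, $\mathbb P(0\in\Xi)=q$. Convolution with $\varphi$ is injective on $\ell^2(\mathbb Z^2)$. It maps $V_\omega$ into $\ell^2(\Xi)$ and does not enlarge Fourier supports. Hence

$$
\kappa(F)\le\tau_0\big(1_\Xi\wedge1_F(D)\big)\le\tau_0\big(1_\Xi1_F(D)\big)=q|F|.
$$

If $\alpha\ge\alpha_C/k$, then $|h|\ge1/k$ and so $\nu\le k$. Thus $\operatorname{dof}(E)\le q|E|<|E|/k\le\operatorname{obs}(E)$ whenever $|E|>0$.

(b) On each line parallel to $h(\xi)$, the integral of $1_\Omega/\nu$ is at most $|h(\xi)|$. Therefore

$$
\operatorname{obs}(X)\le\frac\alpha\pi\int_{\mathbb T}\frac{d\xi}{|\xi|}=\frac{4\alpha}\pi\log(1+\sqrt2).
$$

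Compare this with $\operatorname{dof}(X)=\pi d/4$.

(c) Since $\nu\le1+\pi|\xi|/\alpha$, it suffices to prove

$$
\kappa(F)<\int_F\frac{0.9\,d}{0.9\,d+\pi|\xi|}\,d\xi\qquad\text{whenever }|F|>0.
\tag{25}
$$

Put $t=1-|F|$. Suppose first that $t<3d$. As $d\to0$, the right side of (25) divided by $d$ tends uniformly to $3.6\log(1+\sqrt2)/\pi>1$. Since $\kappa(F)\le d$, (25) holds for small $d$.

Suppose now that $t\ge3d$, and put $G=1_{F^c}(D)\,\Pi\,1_{F^c}(D)$. Here $\Pi$ is diagonal with independent Bernoulli entries, so

$$
\tau_0(G)=dt,\qquad \tau_0(G^2)=d^2t+(d-d^2)t^2.
$$

The range projection of $G$ has trace $d-\kappa(F)$. By the Cauchy–Schwarz inequality, this trace is at least $\tau_0(G)^2/\tau_0(G^2)$. Hence

$$
\kappa(F)\le\frac{d^2|F|}{d+(1-d)t}\le\frac{d|F|}{3}.
$$

For $d\le1/2$, the integrand in (25) exceeds $d/3$, because $|\xi|\le1/\sqrt2$. This proves (25). ∎
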